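# Identifying CRFs from Partially-Typed NER Datasets: A Threshold in Sentence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order conditional random field (CRF) for named entity recognition (NER) has transitions between every two entity types. When it is trained on $N$ datasets with disjoint type sets, no annotation ever displays a transition between types of different datasets. We ask whether the data determine these transitions anyway. The answer has a sharp threshold in the sentence length $T$, independent of the common number of labels per dataset. For almost every CRF, the models that fit all $N$ datasets form a continuum if $T<2N$, a finite set if $T=2N$, and a single model if $T>2N$. Above the threshold, marginal likelihood training therefore has the correct population optimum. Below it, even the best label sequence can be undetermined. We also show that partial annotations can be arbitrarily less efficient than full ones, and that the threshold stays linear in $N$ under hard IOBES constraints.

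## 1 Introduction

NER corpora often cover only a few entity types, so a tagger for all types is commonly trained on several corpora by maximizing the marginal likelihood of a CRF (Greenberg et al., 2018). Zhi et al. (2020) support this practice by proving that the sentence-level error lies between the average and the sum of the errors on the separate type sets. Their hypothesis is that the partial annotations of *one label sequence* determine that sequence.

A CRF, however, is a distribution over sequences, and different datasets see different draws from it. Consider a sentence with two tokens. One model labels it (PER, LOC) or (O, O) with equal probability. Another labels it (PER, O) or (O, LOC) with equal probability. A PER dataset and a LOC dataset together cannot distinguish the two models, although they have no label sequence in common.

Longer sentences bring more unknown transitions. They also bring indirect evidence, since the dependence between two distant PER tags passes through the unannotated labels between them. We determine when this evidence is enough.

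- We prove that the threshold is $T=2N$, with potentials that may vary freely from token to token, and we compute the dimension of the ambiguity below it (Theorem 1). We derive the consequences for training and decoding (Corollary 1).
- We show that a distinction requiring $O(\varepsilon^{-2})$ full annotations can require $\Omega(\varepsilon^{-2N-2})$ partial ones (Proposition 1). We also treat models that forbid ill-formed IOBES sequences (Theorem 2).

## 2 Identifiability Analysis

We first fix the setting and choose coordinates for the CRF. We then state the threshold and prove it through two further lemmas.

### 2.1 Problem Setting

There are $N\ge2$ datasets. Dataset $a$ has a set $L_a$ of $r\ge1$ labels, and these sets are disjoint. The full label set consists of these $n=Nr$ labels and O. For example, one type per dataset gives $r=1$ under IO tagging and $r=4$ under IOBES tagging. The map $\mathcal T_a$ replaces every label outside $L_a$ by O.

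Fix a sentence of length $T\ge2$, and let $P$ be the law of its label sequence $\mathbf y$. The *$a$-th view* of $P$ is the law of $\mathcal T_a(\mathbf y)$. This is what unlimited annotation of the sentence in dataset $a$ would reveal. Two laws are *equivalent* if all $N$ of their views agree.

### 2.2 Sequence Labeling

The CRF used by Zhi et al. is
$$P(\mathbf y)\propto\prod_t\exp\big(W_{y_{t-1},y_t}\mathbf x_t+b_{y_{t-1},y_t}\big).$$
When the token representations $\mathbf x_t$ are linearly independent, these laws are exactly the strictly positive, time-inhomogeneous Markov laws. We call them *chains*.

Let the row vector $z_t\in\{0,1\}^n$ indicate the label $y_t$, with $z_t=0$ for O. Put
$$\pi_t=\mathbb E z_t,\qquad C_{st}=\operatorname{Cov}(z_s,z_t),\qquad \Sigma_t=C_{tt}=\operatorname{diag}(\pi_t)-\pi_t^\top\pi_t,\qquad A_t=\Sigma_t^{-1}C_{t,t+1}.$$
Every function of $y_t$ is affine in $z_t$, so the Markov property gives
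$$\mathbb E[z_{t+1}-\pi_{t+1}\mid y_1,\dots,y_t]=(z_t-\pi_t)A_t.$$
Hence $C_{st}=\Sigma_sA_s\cdots A_{t-1}$ for $s<t$.

The coordinates $\theta=(\pi,A)$ identify the chains with an open semialgebraic set $\Theta_T\subset\mathbb R^{Tn+(T-1)n^2}$, defined by positivity of the laws of adjacent pairs. For positive token marginals and arbitrary $A$, the point $(\pi,\varepsilon A)$ lies in $\Theta_T$ when $\varepsilon$ is small. "Almost every" refers to Lebesgue measure.

Let $\operatorname{bd}(M)$ denote the $N$ diagonal $r\times r$ blocks of $M$, and define the polynomial map
$$F_T(\pi,A)=\Big(\pi,\ \big(\operatorname{bd}(\Sigma_sA_s\cdots A_{t-1})\big)_{s<t}\Big).$$

**Lemma 1.** *Two chains are equivalent if and only if $F_T$ takes the same value on them.*

*Proof.* The map $F_T$ records the token marginals and, in effect, the probabilities $P(y_s=\ell,y_t=\ell')$ for $\ell,\ell'$ in a common $L_a$. The views determine these. Conversely, by the Markov property they determine every probability $P(y_{t_1}=\ell_1,\dots,y_{t_j}=\ell_j)$ with all $\ell_i\in L_a$. Inclusion–exclusion then gives the $a$-th view. ∎

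We call a point *regular* if $dF_T$ is onto there. Multiplying any $A_t$ by a nonzero scalar rescales the coordinates of $F_T$, so it preserves regularity and maps fibers to fibers.

We use two standard facts. First, a full-rank condition depending rationally on an irreducible family of parameters holds generically once it holds at one point. Second, a polynomial map that is a submersion somewhere pulls null sets back to null sets. By Sard's theorem, such a map sends almost every point to a regular value.

### 2.3 The Length Threshold

**Theorem 1.** *For almost every chain $P$, the set of chains equivalent to $P$ is*

1. *a smooth manifold of dimension $\frac12Nr^2(T-1)(2N-T)$ if $T<2N$;*
2. *finite if $T=2N$;*
3. *equal to $\{P\}$ if $T>2N$.*

*If $T=2N$ and $N$ is an odd prime, this set has at least $(N-1)!$ elements for all $P$ in a nonempty open set.*

The dimension in part 1 is the number of unknowns minus the number of equations. The first task is to show that the equations are independent at the critical length.

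**Lemma 2.** *The Jacobian determinant of $F_{2N}$ is not identically zero. If $N$ is prime, it is not identically zero on the subspace where each $\pi_t$ is a constant vector and each $A_t$ is block-circulant.*

*Proof.* We work over $\mathbb C$ with $T=2N$. Since $\pi$ is part of the output, it suffices to make the derivative in $A$ injective at one point.

**Step 1: Fourier decomposition.** Index the datasets by $\mathbb Z_N$. Let $\omega=e^{2\pi i/N}$, and let $\Pi_k$ be the orthogonal projection onto the vector $(\omega^{ak})_a$. If all entries of $\pi_t$ equal $c_t/n$, then
$$\Sigma_t=\frac{c_t}{n}\Big(I-c_t\,\Pi_0\otimes\tfrac1r\mathbf 1^\top\mathbf 1\Big).$$
The rank of the derivative is unchanged if we multiply $\Sigma_t$ by a nonzero scalar. It is also unchanged under the substitutions $\Sigma_t\to D_t\Sigma_tD_t^{-1}$ and $A_t\to D_tA_tD_{t+1}^{-1}$, where the $D_t$ are invertible and block-diagonal. Conjugation by $\operatorname{diag}(\omega^{ak})_a$ turns $\Pi_0$ into $\Pi_k$. We may therefore replace $\Sigma_t$ by
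$$S_t=I-c_t\,\Pi_{\kappa_t}\otimes\operatorname{diag}(1,0,\dots,0),$$
with any $\kappa_t\in\mathbb Z_N$. We take $\kappa_t=0$ if $N$ is prime, and $\kappa_t=t-1$ otherwise. The resulting determinant is polynomial in $c$, so we may allow $c_t=0$ when testing it.

In the Fourier basis, $S_t$ is block-diagonal. Its blocks are $\sigma_{t,k}=I$, except that $\sigma_{t,\kappa_t}=\operatorname{diag}(1-c_t,1,\dots,1)$. A matrix $M$ with Fourier blocks $M_{kl}$ has $\operatorname{bd}(M)=0$ exactly when $\sum_kM_{k,k+d}=0$ for all $d\in\mathbb Z_N$.

Choose $A_t=V_t^{-1}V_{t+1}$, where $V_t$ is block-diagonal in the Fourier basis with blocks $v_{t,k}\in GL_r$. Assume $c_t\neq1$, and put $u_{t,k}=\sigma_{t,k}v_{t,k}^{-1}$. Every variation of $A$ comes from variations $\delta V_t=\Xi_tV_t$, and it vanishes exactly when all $\Xi_t$ are equal. The corresponding variation of $S_sA_s\cdots A_{t-1}$ is $S_sV_s^{-1}(\Xi_t-\Xi_s)V_t$.

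The kernel equations thus split over $d$. Writing $\xi_{t,k}=(\Xi_t)_{k,k+d}$, they are
$$\sum_k u_{s,k}(\xi_{t,k}-\xi_{s,k})\,v_{t,k+d}=0\qquad(s<t).\tag{1}$$
It remains to show, for each fixed $d$ and generic $(c,v)$, that every solution of (1) is constant in $t$.

**Step 2: induction from the middle of the sentence.** Let $g=\gcd(d,N)$. List $\mathbb Z_N$ by cosets of the subgroup generated by $d$. For $j=0,\dots,g-1$ in turn, list
$$j+d,\ j+2d,\ \dots,\ j+(N/g)d=j.$$
Let $K_m$ consist of the first $m$ elements, and let $I_m=\{N-m+1,\dots,N+m\}$. We claim that (1), restricted to $k\in K_m$ and $s,t\in I_m$, generically has only constant solutions. For $m=1$ this follows from invertibility of $u$ and $v$. The case $m=N$ is our goal.

Assume the claim for some $m<N$. Let $h$ be the next element of the list, and let $\alpha=N-m$ and $\beta=N+m+1$ be the new tokens. Subtract constants so that $\xi_{\alpha,h}=0$ and $\xi_{N,k}=0$ for $k\in K_m$. Choose
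$$u_{\alpha,h}=v_{\beta,h+d}=I,\qquad u_{\alpha,k}=v_{\beta,k+d}=\eta I\quad(k\ne h).$$
For $k\in K_m$, use $p_k=\eta\xi_{\alpha,k}$ and $q_k=\eta\xi_{\beta,k}$ as unknowns. The coefficients of the system are now polynomial in $\eta$. If it has only the zero solution at $\eta=0$, the same holds for small $\eta\neq0$.

At $\eta=0$, equation $(\alpha,\beta)$ gives $\xi_{\beta,h}=0$. Equations $(\alpha,t)$ and $(t,\beta)$ then give
$$\xi_{t,h}=\sum_{k\in K_m}p_k\,v_{t,k+d}v_{t,h+d}^{-1}=\sum_{k\in K_m}u_{t,h}^{-1}u_{t,k}\,q_k\qquad(t\in I_m).\tag{2}$$
Step 3 shows that the second equality generically forces $p=q=0$. Then $\xi_{t,h}=0$ for all $t$, and the induction hypothesis makes the remaining unknowns vanish.

**Step 3: solving (2).** One successful choice of parameters suffices. Call token $t$ *scalar* if $c_t=0$ and $v_{t,k}=\zeta_kI$ for some $\zeta\in(\mathbb C^*)^N$, which may depend on $t$. Its equation is
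$$\sum_{k\in K_m}p_k\frac{\zeta_{k+d}}{\zeta_{h+d}}=\sum_{k\in K_m}q_k\frac{\zeta_h}{\zeta_k}.$$
Distinct Laurent monomials are linearly independent functions. If these $2m$ monomials are distinct, a suitable choice of $2m$ scalar tokens therefore forces $p=q=0$.

The only possible coincidence is between the monomials of $p_{h-d}$ and $q_{h+d}$. It requires $h-d,h+d\in K_m$. This happens exactly when $d\ne0$ and $h$ is the last element $j$ of its coset. In that case $m\ge2j+1$, so $t_0=N+1+j$ belongs to $I_m$. Moreover $\kappa_{t_0}=h$, including for prime $N$, where $j=0$.

Make the other $2m-1$ tokens scalar. They force all unknowns to vanish except for a common value $p=p_{h-d}=q_{h+d}$. At $t_0$ take $c_{t_0}=1/2$, $v_{t_0,h+d}=I$ and $v_{t_0,h}=Z$, the $r\times r$ cyclic shift. Equation (2) becomes
$$pZ=Z'p,\qquad Z'=Z\operatorname{diag}(2,1,\dots,1).$$
Since $Z^r=I$ and $(Z')^r=2I$, we get $p=2p$, so $p=0$.

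For prime $N$ we used $\kappa_t=0$, so $D_t$ acts identically on all datasets. The matrices $A_t$ are then block-circulant in the original basis, which gives the second assertion. ∎

Lemma 2 gives only local uniqueness. One more token makes it global. The idea of deleting each token in turn is borrowed from Tanigawa's (2015) theorem on graph rigidity.

**Lemma 3.** *If $T=2N+1$, almost every chain is equivalent only to itself.*

*Proof.* Suppose not. The exceptional set is semialgebraic and has positive measure, so it has interior. Semialgebraic relations admit semialgebraic selections, and semialgebraic maps are $C^1$ off a set of lower dimension (van den Dries, 1998, Chapters 6–7). Hence there are an open box $\mathcal U\subset\Theta_T$ and a $C^1$ map $\Psi:\mathcal U\to\Theta_T$ such that
$$F_T\circ\Psi=F_T,\qquad \Psi(\theta)\ne\theta\ \text{ for all }\theta\in\mathcal U.$$
We mark the quantities of $\Psi(\theta)$ with primes. Note that $\pi'=\pi$.

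**Step 1: $A'_t$ depends only on $\pi$ and $A_t$.** Marginalizing out token $j$ gives a map $\rho_j:\Theta_{2N+1}\to\Theta_{2N}$. For an interior token, it replaces $A_{j-1},A_j$ by their product. It is a submersion wherever the matrices $A_t$ are invertible, and
$$F_{2N}\circ\rho_j\circ\Psi=F_{2N}\circ\rho_j.$$
By Lemma 2 and Sard's theorem, for almost every $\theta$ the common value is a regular value of $F_{2N}$. Then $dF_{2N}$ is invertible at $\rho_j\Psi(\theta)$. So every direction killed by $d\rho_j$ is killed by $d(\rho_j\circ\Psi)$.

For any matrix $Y$, one such direction is $\delta A_{j-1}=A_{j-1}Y$, $\delta A_j=-YA_j$, with out-of-range indices omitted. If $j\notin\{t,t+1\}$, then $A'_t$ is a coordinate of $\rho_j\circ\Psi$, so its derivative in this direction vanishes. As $j\notin\{t,t+1\}$ and $Y$ vary, these directions span all variations of the matrices $A_s$ with $s\ne t$. The claim follows by continuity on the box $\mathcal U$.

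**Step 2: the dependence is linear.** Fix $\pi$, abbreviate $C_t=C_{t,t+1}$, and let $\Delta_a$ be the coordinate projection onto $L_a$. For $2\le t\le T-1$, equivalence gives
$$\Delta_aC'_{t-1}A'_t\Delta_a=\Delta_aC_{t-1}A_t\Delta_a.\tag{3}$$
Here $C_{t-1}$ and $A_t$ range independently over open sets, and each primed factor depends only on its unprimed counterpart.

Using several values of $C_{t-1}$, choose $n$ rows of the matrices $\Delta_aC_{t-1}$ that form an invertible matrix $R$. Likewise choose $n$ columns of the matrices $A_t\Delta_a$ that form an invertible matrix $K$. By (3), their primed counterparts satisfy $R'K'=RK$. Put $G_{t,a}=K(K')^{-1}=R^{-1}R'$. Applying (3) to the chosen columns, and then to the chosen rows, gives the identities
$$\Delta_aC'_{t-1}=\Delta_aC_{t-1}G_{t,a},\qquad C'_t\Delta_a=H_{t,a}C_t\Delta_a,\qquad\text{where } H_{t,a}=\Sigma_tG_{t,a}^{-1}\Sigma_t^{-1}.\tag{4}$$

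**Step 3: the linear maps are trivial.** For $2\le t\le T-2$, compute the $(a,b)$ block of $C'_t$ from both identities in (4):
$$\Delta_a\,C\,G_{t+1,a}\Delta_b=\Delta_aH_{t,b}\,C\,\Delta_b.$$
This holds on an open set of matrices $C$, hence for all $C$. Two equal nonzero simple tensors have proportional factors, so there is a scalar $\lambda_{t,ab}$ with
$$G_{t+1,a}\Delta_b=\lambda_{t,ab}\Delta_b,\qquad\Delta_aH_{t,b}=\lambda_{t,ab}\Delta_a.$$
Also $\lambda_{t,aa}=1$, because $\operatorname{bd}(C'_t)=\operatorname{bd}(C_t)$.

Since $T\ge5$, we may take $t=2$ and $t=3$. Thus $G_{3,a}$ and $H_{3,a}$ are diagonal, and they satisfy $H_{3,a}\Sigma_3G_{3,a}=\Sigma_3$. Every entry of $\Sigma_3$ is nonzero, so $G_{3,a}$ is scalar. As $\lambda_{2,aa}=1$, it is the identity for every $a$.

By (4), each of the identities $C'_{t-1}\equiv C_{t-1}$ and $C'_t\equiv C_t$ holds exactly when $G_{t,a}=I$ for all $a$. Equality therefore propagates from $t=3$ to the whole sentence. This gives $\Psi(\theta)=\theta$, a contradiction. ∎

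We can now prove the theorem.

*Proof of Theorem 1.* For $T\le2N$, the coordinates of $F_T$ are among those of $F_{2N}$, so $F_T$ is generically a submersion by Lemma 2. The fiber through almost every chain is thus a manifold of dimension
$$(T-1)N^2r^2-\tbinom T2Nr^2=\tfrac12Nr^2(T-1)(2N-T).$$
A zero-dimensional semialgebraic set is finite. With Lemma 1, this proves parts 1 and 2. For part 3, apply Lemma 3 to every window of $2N+1$ consecutive tokens.

Finally, let $N$ be an odd prime and $T=2N$. By Lemma 2 there is a real regular point with positive token marginals, each $\pi_t$ a constant vector, and each $A_t$ block-circulant. We may require the $N$ blocks in the first block row of $A_1$ to be distinct. Scale $A$ down to obtain a chain.

Every $C_{st}$ is block-circulant, so its diagonal blocks are equal. Permuting the datasets therefore preserves the value of $F_T$, and it also preserves regularity. Only the $N$ cyclic shifts fix $A_1$. We obtain $(N-1)!$ distinct regular points in one fiber, and the inverse function theorem extends this count to nearby chains. ∎

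The proof shows where the missing supervision comes from. If the matrices $\Sigma_t$ were block-diagonal, conjugating every $A_t$ by one block-scalar matrix would preserve $F_T$ at every length. This symmetry is broken by the entries $-\pi_t(\ell)\pi_t(\ell')$, which record that *a token cannot carry two labels*. In a long enough sentence, mutual exclusion substitutes for joint annotation.

### 2.4 Connection to Marginal Likelihood Training

With positive dataset weights $w_a$, the population marginal likelihood loss of a chain $Q$ is, up to a constant,
$$\sum_aw_a\,\mathrm{KL}\big(\text{view $a$ of }P\ \big\|\ \text{view $a$ of }Q\big).$$
Its minimizers are exactly the chains equivalent to $P$. The sentence-level error is minimized by a mode of $P$.

**Corollary 1.** *If $T>2N$, almost every $P$ is the unique minimizer of its population loss, so Viterbi decoding of the minimizer has optimal sentence-level error. If $T<2N$, there is a nonempty open set of chains $P$, each equivalent to a chain $Q$ such that $P$ and $Q$ have unique and different modes.*

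In the second case, any learner misses the mode with probability at least $1/2$ under $P$ or under $Q$, however many partial annotations it receives.

*Proof.* The first claim is Theorem 1(3). For the second, extend $C_t=C_{t,t+1}$ to the label O by making its row and column sums zero, and extend $\pi_t$ to a probability vector. The law of $(y_t,y_{t+1})$ is then $J_t=\pi_t^\top\pi_{t+1}+C_t$.

At a regular chain, the kernel of $dF_T$ contains a direction that changes some $C_t$. This direction changes some difference $f=C_t(\ell,\ell')-C_t(\ell,\ell'')$. Hence $(F_T,f)$ is a submersion on a dense open subset $\Omega$ of the ambient space. The set $\Omega$ is invariant under nonzero rescalings of each $A_s$.

Take a point with $f\ne0$ and positive marginals such that $\pi_{t+1}$ has exactly the two modes $\ell',\ell''$, every other $\pi_s$ has a unique mode, and the mode of $\pi_t$ is $\ell$. Move to a nearby point of $\Omega$ with $\pi_{t+1}(\ell')\ne\pi_{t+1}(\ell'')$. Multiply $A_t$ by the small nonzero number
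$$\pi_t(\ell)\big(\pi_{t+1}(\ell'')-\pi_{t+1}(\ell')\big)/f.$$
Now $J_t$ is positive and has exactly the two modes $(\ell,\ell')$ and $(\ell,\ell'')$.

Within the fiber of $F_T$ we can move $f$ slightly up or down, breaking the tie either way. At both resulting points, multiply all $A_s$ with $s\ne t$ by the same small number. This gives two equivalent regular chains, each close to the product of its $J_t$ with the other token marginals. Their modes are therefore unique and different. Unique modes are stable, and $F_T$ is open near a regular point, so the conclusion holds on an open set. ∎

## 3 Annotation Budget and Labeling Schema

We next consider two practical issues: how much annotation is needed, and what happens when ill-formed sequences are forbidden.

### 3.1 Comparison with Full Annotation

In the experiments of Zhi et al., partial annotation is competitive with full annotation at an equal budget. For estimating the chain itself, no constant-factor comparison holds, even above the threshold.

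**Proposition 1.** *Fix $N,r,T$ and positive token marginals $\pi$. For almost every $A$ there is $A'\ne A$ with the following property. As $\varepsilon\to0$, distinguishing $(\pi,\varepsilon A)$ from $(\pi,\varepsilon A')$ with success probability $2/3$ takes $O(\varepsilon^{-2})$ independent full annotations, but $\Omega(\varepsilon^{-2N-2})$ independent partial annotations. This holds even if the datasets are chosen adaptively.*

*Proof.* The blocks $\operatorname{bd}(C_{st})$ with $1\le t-s\le N$ have fewer than $N(T-1)\cdot Nr^2=(T-1)n^2$ entries in total. By the constant rank theorem, almost every $A$ shares them with some $A'\ne A$.

Scaling by $\varepsilon$ multiplies $C_{st}$ by $\varepsilon^{t-s}$, so the two values of $F_T$ differ by $O(\varepsilon^{N+1})$. By the proof of Lemma 1, the view probabilities are polynomials in these blocks when $\pi$ is fixed. They also have positive limits. Each annotation thus contributes KL divergence $O(\varepsilon^{2N+2})$, and the chain rule and Pinsker's inequality give the lower bound.

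For the upper bound, some adjacent-pair probability differs by $\Theta(\varepsilon)$. Its empirical frequency distinguishes the two chains. ∎

### 3.2 Hard IOBES Constraints

The CRF of Section 2.2 gives every label sequence positive probability. Suppose instead that each dataset has one type, and call a Markov law *valid* if its support is exactly the set of well-formed IOBES sequences. These laws lie on the boundary of the model, so they need a separate argument. "Almost every" now refers to the initial and transition probabilities that are allowed to be positive.

**Theorem 2.** *If $2\le T\le2N$, almost every valid law is equivalent to a continuum of valid laws. If $T\ge12N+3$, almost every valid law is equivalent to no other valid law.*

*Proof.* **Short sentences.** Fix the token marginals and the transitions inside entities. The remaining parameters are the couplings of the labels O, E-$a$, S-$a$ at each token with the labels O, B-$b$, S-$b$ at the next. The first token cannot be E, and the last cannot be B. For $T\ge3$ this leaves $4N^2(T-2)$ parameters.

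As in Lemma 1, the views are determined by the same-type pair probabilities. By following an entity forward to its end or backward to its start, we may assume that the earlier label is E or S and the later one is B or S. The number of such probabilities is
$$N\Big(4\tbinom{T-2}2+4(T-2)+1\Big)=N\big(2(T-1)(T-2)+1\big).$$
This is less than $4N^2(T-2)$ for $3\le T\le2N$. For $T=2$ there are $N$ probabilities and $N^2$ parameters. The constant rank theorem gives the claim.

**Long sentences.** We first show that the product of six IOBES transition matrices is generically a submersion onto the matrices with unit row sums. Assign to consecutive gaps between tokens the periodic sequence of pairs
$$\{1,2\},\ \{2,3\},\ \{1,3\},\ \{3,4\},\ \{1,4\},\ \{2,4\}.$$
For each type $a$ and each $i\le4$, consider the label path made entirely of type-$a$ entities, with a boundary at exactly the gaps whose pair contains $i$. Add the all-O path, which has a boundary at every gap.

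Consecutive pairs share exactly one element, so at every token these $4N+1$ paths use each label once. They therefore define permutation matrices supported on allowed transitions. Any two paths have a common boundary within six gaps, where we can divert mass from either one to the other. The resulting derivatives of the product span all matrices with zero row sums. This proves the claim. It also shows that a generic IOBES transition matrix is invertible.

Call the tokens $2,8,\dots,12N+2$ *anchors*. The law of $y_2$ can be any positive law, so the map from valid laws to the joint law of the $2N+1$ anchors is generically a submersion into $\Theta_{2N+1}$. By Lemma 3, the views of almost every valid law determine its anchor law.

Now fix a gap $(t,t+1)$. At least $N$ anchors lie on one side of it. Suppose first that they are $s_1<\dots<s_N=s\le t$. For $\tau\ge s$, the views give
$$\Delta_aC_{s_i\tau}\Delta_a=\Delta_aC_{s_is}\,(A_s\cdots A_{\tau-1})\Delta_a.$$
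The $a$-th block rows of the known matrices $C_{s_is}$ generically stack to an invertible matrix. Hence $A_s\cdots A_{\tau-1}$ is determined. Taking $\tau=t$ and $\tau=t+1$ determines $A_t$.

If the anchors lie to the right, let $s\ge t+1$ be the first of them. Stacking block columns in the same way determines $C_{\tau s}$ for every $\tau\le s$. The identity $C_{ts}=C_{t,t+1}\Sigma_{t+1}^{-1}C_{t+1,s}$ then determines $C_{t,t+1}$. Thus every adjacent-pair law is determined, and so is the Markov law. ∎

## 4 Related Work

### 4.1 Training with Incomplete Annotations

Marginal likelihood training of CRFs was developed for incomplete annotations by Tsuboi et al. (2008), among others, and for disjoint type sets by Greenberg et al. (2018). The closest analysis is that of Zhi et al. (2020), which compares error rates but does not ask whether the likelihood has a unique optimum. Effland and Collins (2021) prove consistency of a regularized marginal likelihood when the true tagging is deterministic. Ning et al. (2019) compare partial and complete annotation at a fixed budget. Our results concern uncertain labels, whose dependence across datasets is never observed.

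### 4.2 Identifiability and Rigidity

Allman et al. (2009) give window lengths that generically identify stationary hidden Markov models. Geiger et al. (2015) study the identification of autoregressions with hidden components. Nonnenmacher et al. (2017) use time lags in place of overlap when combining neural recordings, which is the nearest idea to ours. These works share parameters across time. Here every gap has its own transition matrix, and no low-rank structure is assumed.

Several proof ideas come from other areas. Lemma 2 uses symmetry to block-diagonalize a Jacobian, as Kangwai and Guest (2000) do for frameworks. Its induction is motivated by the spanning-tree decompositions of Tay (1984). Tanigawa (2015) proved that a graph which stays rigid after any vertex deletion is globally rigid. That theorem does not apply to $F_T$, but it suggested Lemma 3. Step 2 of that lemma is the usual uniqueness argument for minimal linear realizations.

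## 5 Conclusion

With $N$ partially-typed datasets, a generic first-order CRF is locally identifiable exactly when the sentence has at least $2N$ tokens. One more token makes it globally identifiable. For five single-type datasets, eleven tokens suffice and ten do not. Identification can nevertheless require far more partial annotations than full ones.

Two questions remain open. We proved that global uniqueness can fail at $T=2N$ only for odd primes $N$. Under hard IOBES constraints, we located the threshold only between $2N+1$ and $12N+3$.

## References

- E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- T. Effland and M. Collins. Partially supervised named entity recognition via the expected entity ratio loss. *TACL*, 2021.
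- P. Geiger, K. Zhang, M. Gong, D. Janzing and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015.
- N. Greenberg, T. Bansal, P. Verga and A. McCallum. Marginal likelihood training of BiLSTM-CRF for biomedical named entity recognition from disjoint label sets. *EMNLP*, 2018.
- R. Kangwai and S. Guest. Symmetry-adapted equilibrium matrices. *International Journal of Solids and Structures*, 2000.
- Q. Ning, H. He, C. Fan and D. Roth. Partial or complete, that's the question. *NAACL*, 2019.
- M. Nonnenmacher, S. Turaga and J. Macke. Extracting low-dimensional dynamics from multiple large-scale neural population recordings by learning to predict correlations. *NeurIPS*, 2017.
- S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B*, 2015.
- T.-S. Tay. Rigidity of multi-graphs I: Linking rigid bodies in $n$-space. *Journal of Combinatorial Theory, Series B*, 1984.
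- Y. Tsuboi, H. Kashima, S. Mori, H. Oda and Y. Matsumoto. Training conditional random fields using incomplete annotations. *COLING*, 2008.
- S. Zhi, L. Liu, Y. Zhang, S. Wang, Q. Li, C. Zhang and J. Han. Partially-typed NER datasets integration: Connecting practice to theory. arXiv:2005.00502, 2020.
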